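# The Best Mirror for a Gaussian Mixture: Bayes Optimality and Exact Limits of Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an over-parametrized linear model, stochastic mirror descent (SMD) returns the interpolating weights of least potential, so its generalization error depends on the potential. We ask how small this error can be made on Gaussian mixtures when every convex potential is allowed. For any fixed number of classes and any prior on bounded class means, we construct a potential for which SMD, run to interpolation, is asymptotically as accurate as the best of all learning algorithms. The only requirement is that the sample size $n$ and the over-parametrization ratio $d/n$ grow, and the bound is uniform over priors. For two antipodal classes and a fixed ratio, we prove a closed-form limit that no potential can beat, and give a condition under which it is attained. For priors with i.i.d. coordinates we find the exact optimum with no such condition. The gap to the Bayes error can be of order $\sqrt{n/d}$ for the best mirror while it is of order $n/d$ for the best interpolator.

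## 1 Introduction

Stochastic mirror descent takes gradient steps in the coordinates $\nabla\psi(w)$, where $\psi$ is a convex potential. The squared Euclidean norm gives stochastic gradient descent (SGD). When many weight vectors fit the training data, the potential decides which one is returned. For linear models it is the one of least potential [1, 2]. Experiments show that this choice also changes the test error of deep networks [3].

Akhtiamov and Hassibi [4] studied this effect for linear classifiers on Gaussian mixtures. They expressed the error of SMD through an auxiliary optimization problem. They also gave one data model on which the $\ell_2$ potential beats the $\ell_1$ potential, and another on which it loses. This leaves the main design question open. Given the data model, which potential is best, and how does it compare with the best possible learning algorithm?

The closest work is that of Varma and Hassibi [5] on linear regression. For priors with i.i.d. coordinates they bound the error of separable potentials from below, and they attain the bound under a log-concavity condition. For convexly penalized least squares, failure of log-concavity generally prevents Bayes optimality [6]. For Gaussian mixtures with a Gaussian prior on the means, class averaging and strongly ridge-regularized classifiers are Bayes optimal [7, 8], but they do not interpolate. Results on interpolation in general norms [9, 10] and on early stopping [11] concern rates rather than exact errors.

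We prove three theorems.

- For every prior on bounded class means, interpolating SMD is asymptotically Bayes optimal as $n$ and $d/n$ grow (Theorem 1). The prior need not be log-concave or a product, and the comparison includes nonlinear classifiers.
- At a fixed ratio $n/d$, no potential beats an explicit function of the prior's learning curve (Theorem 2).
- For i.i.d. priors, the optimum over all potentials is the value of a variational problem over functions of one variable, and a separable potential attains it (Theorem 3).

Several ingredients are known. The Legendre transform of a log-partition function appears as a mirror map in [12]. The use of excess dimensions to absorb residuals follows [13, 14]. The treatment of random constraints through Gaussian comparison and cone projections follows [15, 16, 17]. A reduction from symmetric to separable penalties appears in [18]. The new steps are a stability inequality for posterior means that holds for every prior, and an argument with nested cones that controls all potentials at once.

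Section 2 describes the models and tools. Section 3 states the theorems, Section 4 specializes them, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

Norms of vectors are Euclidean, and weight matrices are treated as vectors. The letter $G$ denotes a standard Gaussian vector independent of the class means.

### 2.1 Stochastic Mirror Descent

A *potential* is a finite convex function with a unique minimizer. It is *regular* if it is strongly convex and has a Lipschitz gradient. Given a consistent linear system $Xw=y$, SMD cycles through the squared residuals $L_i$ of its equations:
$$\nabla\psi(w_i)=\nabla\psi(w_{i-1})-\alpha\nabla L_i(w_{i-1}).$$
If $\psi$ is regular, $w_0=\arg\min\psi$, and the step $\alpha$ is small enough, then the iterates converge [2] to
$$\hat w=\arg\min\{\psi(w):Xw=y\}.\tag{1}$$

All the potentials we construct are regular. Our impossibility results hold for any solution of (1) with any potential. They therefore cover every $\ell_p$ norm with $p\ge1$. They also cover other initializations, since a Bregman divergence of a regular potential is again a potential.

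### 2.2 Classification for Gaussian Mixture Models

**The $k$-class model.** The vector of means $\mu=(\mu_1,\dots,\mu_k)\in\mathbb R^{kd}$ is drawn from a prior $\pi$. We observe $n$ samples from each $\mathcal N(\mu_j,I)$, and the class of the test point is uniform.

A classifier with weights $\theta=(w_j,b_j)_{j\le k}$ predicts $\arg\max_j(\langle w_j,x\rangle+b_j)$. SMD is trained to interpolate one-hot labels. We write $\mathrm{Err}_n(\psi)$ for its test error, averaged over $\mu$ and the data. The Bayes error $\mathrm{Err}^*_n$ is the infimum of the same average over all learning rules, linear or not. A known common covariance can be reduced to $I$ by a change of variables.

**The binary model.** Here $\mu\in\mathbb R^d$ is drawn from $\pi$. We observe $n$ samples $x_i=y_i(\mu+z_i)$ in total, with $y_i=\pm1$ and independent standard Gaussian $z_i$. SMD interpolates $\langle x_i,w\rangle=y_i$. This is the model of [4] with antipodal means and unit variances. The test error of $w$ is $Q(\operatorname{mar}(w))$, where $Q$ is the Gaussian tail and
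$$\operatorname{mar}(w)=\langle\mu,w\rangle/\|w\|.$$

In both models the sample averages form a sufficient statistic $m$, distributed as $\mu+G/\sqrt n$.

### 2.3 The Gaussian Min-Max Theorem

Let $Z\in\mathbb R^{n\times d}$, $G\in\mathbb R^d$ and $h\in\mathbb R^n$ have independent standard Gaussian entries. Let $(u,\sigma)$ range over a compact subset of $\mathbb R^{d+1}$, let $\lambda$ range over the unit sphere of $\mathbb R^n$, and let $F(u,\sigma,\lambda)$ be continuous. Gordon's theorem [15, 16] gives
$$\mathbb P\big(\min\max\,[\lambda^\top Zu+F]\le0\big)\le2\,\mathbb P\big(\min\max\,[\pm\langle G,u\rangle+\|u\|\langle h,\lambda\rangle+F]\le0\big).\tag{2}$$
Either $(u,\sigma)$ or $\lambda$ may be the minimizing variable, and either sign may be used.

### 2.4 The Posterior Mean

For $s>0$ define $Y_s=\mu+G/\sqrt s$ and
$$\Phi_s(y)=\frac1s\log\int e^{s\langle y,u\rangle-s\|u\|^2/2}\,\pi(du).$$
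This function is convex, and $\eta_s:=\mathbb E[\mu\mid Y_s]=\nabla\Phi_s(Y_s)$. We write $\Phi_s^*$ for its Legendre transform.

Put $R(s)=\mathbb E\|\eta_s\|^2$, and let $\nu_s$ be the law of $\sqrt s\,\mu+G$. The I-MMSE relation [19] and the formula for the derivative of the minimum mean squared error [20] read
$$\mathrm{KL}(\nu_s\|\nu_0)=\frac12\int_0^sR,\qquad R'(s)=\mathbb E\|\operatorname{Cov}(\mu\mid Y_s)\|_F^2.\tag{3}$$

Our results at a fixed ratio concern sequences of binary models with a limiting learning curve.

**Assumption A.** We have $n/d\to\delta\in(0,1)$ and $\|\mu\|^2\to r^2>0$ in $L^1$. There is a continuous function $q$ on $[0,2]$ such that $\|\eta_{cn}\|^2\to q(c)$ in probability for each $c\in(0,2]$.

By the law of large numbers, this holds when the coordinates of $\sqrt d\,\mu$ are i.i.d. copies of a fixed variable $V$ with $\mathbb EV^2=r^2$. We call this an *i.i.d. prior*.

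### 2.5 Some Useful Lemmas

The posterior mean can have an arbitrarily large Lipschitz constant. The first lemma shows that it is nevertheless stable wherever $R$ does not rise sharply.

**Lemma 1.** Suppose $\|\mu\|\le r$, and let $0<\gamma<1$. Define the nonnegative gap
$$\Gamma(w)=\Phi_s^*(w)+\Phi_s(Y_s)-\langle Y_s,w\rangle.$$
Every random vector $w$, however it depends on $(\mu,Y_s)$, satisfies
$$\mathbb E\|w-\eta_s\|^2\le\mathbb E\Big[\|w\|^2-\|\eta_s\|^2+\frac2\gamma\Gamma(w)\Big]+2\big[R(s)-R((1-\gamma)^2s)\big]+\gamma r^2.$$

**Lemma 2.** Under Assumption A, fix $c\in(0,1]$. Let $v$ be a function of $Y_{cn}$ and of independent randomness, with $\|v\|=O_P(1)$. Then $\langle\mu-\eta_{cn},v\rangle\to0$ in probability.

**Lemma 3.** If $p$ and $p'$ are the projections of one point onto closed convex cones $C\subset C'$, then $\|p-p'\|^2\le\|p'\|^2-\|p\|^2$.

*Proofs.* See the Appendix.

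## 3 Main Results

We begin with an arbitrary prior and any number of classes.

**Theorem 1.** For every $k\ge2$ and $r>0$ there is a constant $C$ with the following property. Let $0<\varepsilon<1/2$, $n\ge C\varepsilon^{-3}$ and $d\ge C\varepsilon^{-30}n$. For every prior on $\{\mu\in\mathbb R^{kd}:\|\mu\|\le r\}$ there is a regular potential $\psi$, independent of the data, such that
$$\mathrm{Err}_n(\psi)\le\mathrm{Err}^*_{\lfloor(1-\varepsilon)n\rfloor}+\varepsilon.$$

*Proof.* See the Appendix.

The potential is given in (6). Up to a linear term and the terms that set the intercepts, it is a rescaled Moreau envelope of $\Phi_s^*$, with $s$ close to $n$. The solution splits into two parts. One is a small multiple of the Bayes classifier and decides the test predictions. The other has much smaller norm but does almost all the fitting of the training labels. We have not optimized the exponents.

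We now turn to a fixed ratio in the binary model. By Lemma 2, the best margin of any linear rule tends to $\sqrt{q(1)}$. Interpolation alone has the following cost, which shows why $d/n$ must grow in Theorem 1.

**Proposition 1.** Under Assumption A, every interpolating rule satisfies
$$\operatorname{mar}(w)\le\sqrt{(1-\delta)q(1)}+o_P(1),$$
even if it uses an intercept. If $q(1)>0$, some interpolating rule attains this value.

Minimizing a potential imposes a further cost. Define
$$e(c)=r^2-q(c),\qquad D(c)=\frac1\delta-c\,e(c).$$
On the set $\mathcal S=\{c\in[0,1]:(1-c)D(c)\ge1\}$, which is compact and contains $0$, let
$$M(c)=\frac{\sqrt c\,e+\sqrt{(qD-ce^2)\,((1-c)D-1)}}{D\sqrt{1-c}},\qquad M_*=\max_{c\in\mathcal S}M(c).\tag{4}$$
Here $q,e,D$ are evaluated at $c$. The proof shows that $qD\ge ce^2$.

**Theorem 2.** Suppose Assumption A holds.

(a) Every sequence of potentials satisfies $\operatorname{mar}(\hat w)\le M_*+o_P(1)$.

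(b) Let $c\in\mathcal S$ satisfy $c>0$ and $qD>ce^2$, and put
$$A=\sqrt{\frac{(1-c)D-1}{qD-ce^2}},\qquad B=\frac{1-\sqrt c\,eA}{D}.$$
Suppose that, for all large $n$ and all $y$,
$$0\preceq BI+(A-\sqrt c\,B)\sqrt c\;n\operatorname{Cov}(\mu\mid Y_{cn}=y)\preceq I.\tag{5}$$
Then there are regular potentials with $\operatorname{mar}(\hat w)\to M(c)$ in probability.

*Proof.* See the Appendix.

If (b) applies at a maximizer, the optimal error of SMD is exactly $Q(M_*)$. The parameter $c$ is an effective fraction of the sample: SMD behaves as though it estimated $\mu$ from $cn$ observations. Raising $c$ improves that estimate but adds more interpolation noise to the weights.

For i.i.d. priors we can dispense with condition (5). Let $G_0\sim\mathcal N(0,1)$ be independent of $V$. For $c\in[0,1)$ write $U=\sqrt{c\delta}\,V+G_0$. Call $(c,p)$ *admissible* if $p:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz, and
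$$\mathbb E\,p'(U)=\delta,\qquad\mathbb E\,p(U)^2=\delta(1-c).$$

**Theorem 3.** For an i.i.d. prior and $n/d\to\delta\in(0,1)$, let
$$M_{\rm iid}=\max_{(c,p)\text{ admissible}}\frac{\mathbb E[Vp(U)]}{\sqrt{\mathbb E\,p(U)^2}}.$$
Every sequence of potentials, separable or not, satisfies $\operatorname{mar}(\hat w)\le M_{\rm iid}+o_P(1)$. Some sequence of regular separable potentials has $\operatorname{mar}(\hat w)\to M_{\rm iid}$ in probability.

*Proof.* See the Appendix.

## 4 Specific Results

### 4.1 Gaussian Means

Let $\Pi$ project onto the span of the differences $y_ix_i-y_jx_j$. SGD returns a positive multiple of $(I-\Pi)m$. The range of $\Pi$ is a uniformly random subspace independent of $(\mu,m)$, so for every prior with $\|\mu\|\to r$,
$$\operatorname{mar}(\hat w_{\rm SGD})^2\to\frac{(1-\delta)\,\delta r^4}{1+\delta r^2}.$$

For $V\sim\mathcal N(0,r^2)$ we have $q(1)=\delta r^4/(1+\delta r^2)$. Proposition 1 then shows that SGD is optimal among all interpolating rules.

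On the other hand, the margin of SGD tends to zero with $\delta$ for every prior. When the prior is informative, as with sufficiently sparse means, heavy over-parametrization thus drives SGD to random guessing and the best mirror to the Bayes error.

### 4.2 Heavy Over-Parametrization

Appending zero coordinates to $\mu$ lowers $\delta$ without changing $r$ or $q$. We may therefore let $\delta\to0$ with both fixed.

**Corollary 1.** Fix $r$ and $q$, and suppose $q'(1)$ exists and is positive. As $\delta\to0$,
$$M_*^2=q(1)-2\sqrt{q(1)q'(1)\,\delta}+o(\sqrt\delta).$$
Suppose also that $n\operatorname{Cov}(\mu\mid Y_{cn})\preceq LI$ for a fixed $L$ and all $c$ near $1$. Then $M_*$ is the exact optimal margin of SMD for all small $\delta$.

*Proof.* Write $a=1-c$, so that $a\ge\delta$ on $\mathcal S$. Since $D=1/\delta+O(1)$, formula (4) gives
$$M(c)^2=q(1-a)(1-\delta/a)+O(\delta/\sqrt a).$$
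The function $q$ is nondecreasing, so a maximizer must have $a\to0$ and $\delta/a\to0$. In that range
$$q(1)-M(c)^2=(1+o(1))\big(q'(1)a+q(1)\delta/a\big).$$
Minimizing gives the expansion and $a\asymp\sqrt\delta$. Hence $A\asymp\delta^{1/4}$ and $B\asymp\delta$, and (5) holds for small $\delta$. ∎

The covariance bound holds for all log-concave priors, by the Brascamp–Lieb inequality. It also holds for priors with independent coordinates bounded by $O(n^{-1/2})$.

By Proposition 1, the best interpolator loses only $\delta q(1)$ in squared margin. So, for small $\delta$, no mirror matches the best interpolator on any prior covered by the expansion.

## 5 Conclusion

On heavily over-parametrized Gaussian mixtures, the implicit bias of SMD can carry out Bayesian classification for any prior on bounded means. At a fixed ratio we found its exact limit for i.i.d. priors and for priors satisfying (5). For other priors, Theorem 2 is only a bound.

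The potentials require knowledge of the prior, and the one in Theorem 1 may be expensive to evaluate. The sharp dependence on $d/n$ in Theorem 1 remains open, as do the fixed-ratio optimum for several classes and the corresponding questions for deep networks.

## References

[1] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.

[2] N. Azizan, B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. ICLR, 2019.

[3] N. Azizan, S. Lale, B. Hassibi. Stochastic mirror descent on overparameterized nonlinear models. IEEE Trans. Neural Netw. Learn. Syst., 2022.

[4] D. Akhtiamov, B. Hassibi. The generalization error of stochastic mirror descent on over-parametrized linear models. arXiv:2302.09433.

[5] K. N. Varma, B. Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187.

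[6] M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist., 2022.

[7] F. Mignacco et al. The role of regularization in classification of high-dimensional noisy Gaussian mixture. arXiv:2002.11544.

[8] C. Thrampoulidis, S. Oymak, M. Soltanolkotabi. Theoretical insights into multiclass classification: a high-dimensional asymptotic view. arXiv:2011.07729.

[9] K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. arXiv:2203.03597.

[10] D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.

[11] T. Wegel, G. Kur, P. Rebeschini. Sharp risk bounds for early-stopping in Gaussian linear regression. arXiv:2503.03426.

[12] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.

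[13] V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. IEEE J. Sel. Areas Inf. Theory, 2020.

[14] L. Zhou, D. Sutherland, N. Srebro. On uniform convergence and low-norm interpolation learning. NeurIPS, 2020.

[15] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.

[16] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.

[17] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. Inf. Inference, 2014.

[18] M. Celentano. Approximate separability of symmetrically penalized least squares in high dimensions. Inf. Inference, 2021.

[19] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

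[20] M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory, 2009.

[21] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS, 1995.

## Appendix A. Technical Proofs

### Proof of Lemma 1

We drop the subscript $s$ and put $s'=(1-\gamma)^2s$. The log-density of $\nu_s$ with respect to $\nu_0$ is $z\mapsto s\Phi(z/\sqrt s)$. Hence
$$s\,\mathbb E\Phi(Y)=\mathrm{KL}(\nu_s\|\nu_0),\qquad s\,\mathbb E\Phi(Y-\gamma\mu)=\mathrm{KL}(\nu_{s'}\|\nu_0)-\mathrm{KL}(\nu_{s'}\|\nu_s).$$
Conditional Jensen gives $\mathbb E\Phi(Y-\gamma\eta)\le\mathbb E\Phi(Y-\gamma\mu)$. By (3),
$$\mathbb E[\Phi(Y)-\Phi(Y-\gamma\eta)]\ge\frac1{2s}\int_{s'}^sR\ge\Big(\gamma-\frac{\gamma^2}2\Big)R(s').$$
Fenchel's inequality gives $\Phi(Y-\gamma\eta)\ge\Phi(Y)-\Gamma(w)-\gamma\langle\eta,w\rangle$. Therefore
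$$\mathbb E\langle\eta,w\rangle\ge(1-\gamma/2)R(s')-\mathbb E\Gamma(w)/\gamma.$$
Substitute this into
$$\mathbb E\|w-\eta\|^2=\mathbb E[\|w\|^2-\|\eta\|^2]+2R(s)-2\mathbb E\langle\eta,w\rangle$$
and use $R\le r^2$. ∎

### Proof of Lemma 2

We may assume $\|v\|=1$. Let $\eta=\eta_{cn}$, and let $Y'=\mu+G'/\sqrt{an}$ be a further observation with independent noise, where $0<a\le1$. The estimator $\eta+\langle Y'-\eta,v\rangle v$ has risk
$$\mathbb E\|\mu\|^2-R(cn)-\mathbb E\langle\mu-\eta,v\rangle^2+\frac1{an}.$$
This is at least the Bayes risk $\mathbb E\|\mu\|^2-R((c+a)n)$.

The variables $\|\eta_s\|^2$ inherit uniform integrability from $\|\mu\|^2$, so $R(cn)\to q(c)$. Thus
$$\limsup\mathbb E\langle\mu-\eta,v\rangle^2\le q(c+a)-q(c).$$
Let $a\to0$. ∎

### Proof of Lemma 3

Call the point $z$. Since $p\in C'$, we have $\|p-p'\|^2\le\|z-p\|^2-\|z-p'\|^2$. For a projection onto a cone, $\|z-p\|^2=\|z\|^2-\|p\|^2$, and likewise for $p'$. ∎

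### Proof of Theorem 1

Constants depend only on $k$ and $r$. It suffices to prove the bound with additive term $C\varepsilon$, since we can then rescale $\varepsilon$ and use that $\mathrm{Err}^*_n$ is nonincreasing in $n$. Put $\gamma=\varepsilon^6$ and $t=\gamma^2$.

**Step 1: the potential.** The function $R$ is nondecreasing with values in $[0,r^2]$. Over $s\in[(1-\varepsilon)n,n]$, the average of $R(s)-R(s-2\gamma n)$ is at most $2\gamma r^2/\varepsilon$, and the average of $R'(s)$ is at most $r^2/(\varepsilon n)$. We can therefore fix $s$ in this interval with
$$R(s)-R((1-\gamma)^2s)\le C\varepsilon^5,\qquad R'(s)\le C\varepsilon^2.$$

Independently of everything else, draw $\zeta\sim\mathcal N(0,(1/s-1/n)I_{kd})$ and i.i.d. $a_1,\dots,a_k$ uniform on $[0,\varepsilon]$. For $v=(w,b)$ define
$$f(v)=\Phi_s^*(w)-\langle\zeta,w\rangle+(1-\gamma)\sum_jb_j+\frac t2\|v\|^2$$
if $b_j\le a_j-\|w_j\|^2/2$ for every $j$, and $f(v)=+\infty$ otherwise. Set
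$$\psi(\theta)=\min_v\Big\{\frac{tn}{d}f(v)+\frac12\|\theta-tv\|^2\Big\}.\tag{6}$$
This is the Moreau envelope of a proper, closed, strongly convex function, so it is regular. We bound the error averaged over $(\zeta,a)$. Some fixed value of $(\zeta,a)$ then does at least as well.

The vector $Y=m+\zeta$ has the same joint law with $\mu$ as $Y_s$. Put
$$\eta=\nabla\Phi_s(Y),\qquad v^\circ=\big(\eta_j,\ a_j-\|\eta_j\|^2/2\big)_{j\le k},$$
where $\eta_j$ is the block of $\eta$ for class $j$. We will show that the SMD solution $\hat\theta$ is close to $tv^\circ$.

**Step 2: eliminating the constraints.** Let $X$ have rows $(x_i,1)$, and let $L$ be the $kn\times k$ label matrix. Put $H=d(XX^\top)^{-1}$ and $S(v)=\|Xv\|^2/n$. Minimizing (6) first over $\theta$ subject to $X\theta=L$ gives
$$\hat\theta=t\hat v+X^\top(XX^\top)^{-1}(L-tX\hat v),\tag{7}$$
where $\hat v$ minimizes
$$f(v)-\frac1n\langle HL,Xv\rangle+\frac t{2n}\langle Xv,HXv\rangle.\tag{8}$$

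With probability at least $1-2e^{-n/2}$, the $kn$ singular values of the noise part of $X$ are $\sqrt d+O(\sqrt n)$. The means and the column of ones contribute a matrix of norm $O(\sqrt n)$. Since $d\ge C\gamma^{-5}n$, the event
$$\Omega=\{\|H-I\|_{\rm op}\le\gamma^{5/2}\}$$
has probability at least $1-\varepsilon^5$. On $\Omega$, the last term of (8) lies between $tS(v)/4$ and $3tS(v)/4$, and
$$\frac1n|\langle(H-I)L,Xv\rangle|\le\gamma^{5/2}\sqrt{kS(v)}\le\frac t8S(v)+2k\gamma^3.$$

Define $\tilde v=(\tilde w,\tilde b)$ to be $\hat v$ on $\Omega$ and $v^\circ$ elsewhere. Let
$$\beta=\sum_j\big(a_j-\|\tilde w_j\|^2/2-\tilde b_j\big),$$
a sum of nonnegative terms. Note that $\langle L,Xv\rangle/n=\langle m,w\rangle+\sum_jb_j$, that $\Gamma(\eta)=0$, and that $\|v^\circ\|\le C$. Comparing (8) at $\hat v$ and at $v^\circ$ therefore gives
$$\Gamma(\tilde w)+\gamma\beta+\frac\gamma2\big(\|\tilde w\|^2-\|\eta\|^2\big)+\frac t8S(\tilde v)\le Ct\,(1+S(v^\circ)).\tag{9}$$
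Off $\Omega$ this inequality is trivial.

**Step 3: closeness to the posterior mean.** We first check that $\mathbb ES(v^\circ)\le C$. By Gaussian regression, a training point of class $j$ can be written as
$$x_i=(1-s/n)\mu_j+(s/n)Y_j+z_i'.$$
Here $Y_j$ is the $j$th block of $Y$, and $z_i'$ is centered, independent of $(\mu,Y)$, with covariance at most $I$. For any class $l$, the first and third terms have inner products with $\eta_l$ of bounded second moment. For the middle term, Jensen's inequality gives
$$\mathbb E\langle Y_j,\eta_l\rangle^2\le\mathbb E\langle Y_j,\mu_l\rangle^2\le r^4+r^2/s.$$

Now multiply (9) by $2/\gamma$, take expectations, and apply Lemma 1:
$$\mathbb E\|\tilde w-\eta\|^2+2\mathbb E\beta+\frac\gamma4\mathbb ES(\tilde v)\le C\varepsilon^5.$$
The domain of $\Phi_s^*$ lies in the ball of radius $r$. Each intercept of $\tilde v$ is thus within $\beta+r\|\tilde w-\eta\|$ of the corresponding intercept of $v^\circ$. Also, by (7),
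$$\mathbb E\big[\|\hat\theta/t-\hat v\|^2\mathbf 1_\Omega\big]\le\frac{Cn}d\big(t^{-2}+\mathbb ES(\tilde v)\big)\le C\gamma.$$
Combining these bounds with $\min(1,\beta^2)\le\beta$ yields
$$\mathbb E\min\big(1,\|\hat\theta/t-v^\circ\|^2\big)\le C\varepsilon^5.\tag{10}$$

**Step 4: the test error.** At a test point, the scores of $\hat\theta/t$ and $v^\circ$ differ by quantities with conditional second moment at most $C\|\hat\theta/t-v^\circ\|^2$. By (10) and Markov's inequality, all these differences are at most $\varepsilon^2$, except with probability $C\varepsilon$.

The scores of $v^\circ$ contain the independent uniform terms $a_j$. So they are pairwise more than $2\varepsilon^2$ apart, except with probability $C\varepsilon$. Hence $\hat\theta$ and $v^\circ$ predict the same class with probability at least $1-C\varepsilon$.

It remains to compare $v^\circ$ with the best rule based on $Y$. Given $Y$, a test point of class $j$ has law $P_j=\mathbb E[\mathcal N(\mu_j,I)\mid Y]$. Let $\Delta$ and $\Delta'$ be conditionally independent copies of $\mu_j-\eta_j$. Their inner product has conditional mean zero and is bounded by $4r^2$. Therefore
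$$\chi^2\big(P_j\,\|\,\mathcal N(\eta_j,I)\big)=\mathbb E\big[e^{\langle\Delta,\Delta'\rangle}\mid Y\big]-1\le C\|\operatorname{Cov}(\mu\mid Y)\|_F^2.$$
By (3), the expected total variation distance is at most $C\sqrt{R'(s)}\le C\varepsilon$. Replacing each $P_j$ by $\mathcal N(\eta_j,I)$ thus changes the error of any rule based on $(Y,a)$ by at most $C\varepsilon$.

After this replacement, the scores of $v^\circ$ equal the log posterior class probabilities plus $a_j$, up to a term common to all classes. The class it selects has posterior probability at least $e^{-\varepsilon}$ times the largest one. Its excess error is therefore at most $\varepsilon$.

Finally, $s\ge\lfloor(1-\varepsilon)n\rfloor$, so a training set with that many samples per class can be simulated from $Y$. The best rule based on $Y$ thus has error at most $\mathrm{Err}^*_{\lfloor(1-\varepsilon)n\rfloor}$. ∎

### Proof of Proposition 1

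The projection $\Pi$ of Section 4.1 has rank $n-1$, and interpolation means $\Pi w=0$ and $\langle m,w\rangle=1$. The data consist of $m$ and independent randomness. With $\eta=\mathbb E[\mu\mid m]$, Lemma 2 gives
$$\operatorname{mar}(w)=\frac{\langle\eta,w\rangle}{\|w\|}+o_P(1)\le\|(I-\Pi)\eta\|+o_P(1).$$
The right side tends to $\sqrt{(1-\delta)q(1)}$. With an intercept, $w$ is still orthogonal to the within-class differences. These span a uniformly random subspace of dimension at least $n-2$, so the same bound holds.

Lemma 2 also gives $\langle m,\eta\rangle\to r^2$, and hence $\langle m,(I-\Pi)\eta\rangle\to(1-\delta)r^2>0$. With probability tending to one, a positive multiple of $(I-\Pi)\eta$ therefore interpolates, and it attains the bound. ∎

### Two Lemmas for a Fixed Ratio

From now on Assumption A holds, limits of random variables are in probability, and $g=G/\sqrt n$. For a potential $\psi$ and a level $\ell\ge\min\psi$, define
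$$\mathcal C_\ell=\{\rho(w,1):\rho\ge0,\ \psi(w)\le\ell\},\qquad T(u,\rho)=(u,\rho-\langle\mu,u\rangle).$$
The cones $\mathcal C_\ell$ are closed, convex and nested, and they do not depend on $\mu$. Let $p_\ell=(u_\ell,\sigma_\ell)$ be the projection of $(g,0)$ onto $T\mathcal C_\ell$. Call a sequence of levels, which may depend on $(\mu,g)$, *critical* if $\|p_\ell\|\to1$.

**Lemma 4.** Critical levels exist. Let $I$ be a closed interval. If $\operatorname{dist}(\operatorname{mar}(u_\ell),I)\to0$ for some critical levels, then $\operatorname{dist}(\operatorname{mar}(\hat w),I)\to0$.

*Proof.* The sublevel sets of $\psi$ are compact and vary continuously, so $\mathbb E[\|p_\ell\|\mid\mu]$ is continuous in $\ell$. At $\ell=\min\psi$ the cone is a ray, and this mean is at most $n^{-1/2}$. As $\ell\to\infty$ the cones exhaust an open half-space, and the limiting mean is at least $(\mathbb E\|G\|-1)/\sqrt n\to\delta^{-1/2}$.

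For large $n$ we can thus choose $\ell_0(\mu)$ with mean $1+n^{-1/4}$. Gaussian concentration gives
$$\|p_{\ell_0}\|=1+n^{-1/4}+O_P(n^{-1/2}),$$
so $\ell_0$ is critical.

For any critical $\ell$, Lemma 3 gives $\|p_\ell-p_{\ell_0}\|\to0$. The identity $\langle g,u_\ell\rangle=\|p_\ell\|^2$ gives $\|u_\ell\|\ge\sqrt\delta-o_P(1)$. The margins of $u_\ell$ and $u_{\ell_0}$ therefore differ by $o_P(1)$, and we may take $\ell=\ell_0$.

Condition on $\mu$. Let $K$ be the set of unit vectors of $T\mathcal C_\ell$, and let $Z$ have rows $z_i$. Each $(u,\sigma)\in K$ is a positive multiple of $T(w,1)$ for some $w$ with $\psi(w)\le\ell$. This $w$ interpolates exactly when $Zu-\sigma\mathbf 1=0$. Uniformly over unit vectors $(u,\sigma)$,
$$\big\|\,\|u\|h-\sigma\mathbf 1\big\|=\sqrt n+O_P(1).$$

If $\psi(\hat w)>\ell$, then the residual vectors of the sublevel set form a compact convex set that misses the origin. By separation,
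$$\min_{\|\lambda\|=1}\max_K\langle\lambda,Zu-\sigma\mathbf 1\rangle\le0.$$
The corresponding auxiliary value in (2) is at least $\sqrt n\|p_\ell\|-\sqrt n-O_P(1)$, which tends to infinity. So $\psi(\hat w)\le\ell$ with probability tending to one.

Now fix $\varepsilon>0$. Let $K'$ be the closure of the set of $(u,\sigma)\in K$ with $u\ne0$ and $\operatorname{dist}(\operatorname{mar}(u),I)\ge\varepsilon$. By hypothesis there is $\kappa>0$ such that, with probability tending to one, $K'$ is at distance at least $\kappa$ from $p_\ell/\|p_\ell\|$. Since $(g,0)-p_\ell$ lies in the polar cone, every $(u,\sigma)\in K'$ then satisfies
$$\langle g,u\rangle\le\langle p_\ell,(u,\sigma)\rangle\le\|p_\ell\|(1-\kappa^2/2).$$
Hence $\min_{K'}\big[\big\|\,\|u\|h-\sigma\mathbf 1\big\|-\langle G,u\rangle\big]>0$ with probability tending to one. By (2), averaged over $\mu$, the set $K'$ contains no solution of $Zu=\sigma\mathbf 1$ with probability tending to one. ∎

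**Lemma 5.** Let $\sigma\in[0,1)$ and $W=\sigma\mu+g$. Let $P_n$ be 1-Lipschitz gradients of convex functions, and suppose that $u^\circ=P_n(W)$ satisfies
$$\langle g,u^\circ\rangle\to1,\qquad\|u^\circ\|^2\to1-\sigma^2,\qquad\langle\mu,u^\circ\rangle\to x>0.$$
Then there are regular potentials with $\operatorname{mar}(\hat w)\to x/\sqrt{1-\sigma^2}$. They are separable if $P_n$ acts coordinatewise.

*Proof.* Replace $P_n$ by $(1-2/n)P_n+\mathrm{id}/n$, which leaves the limits unchanged. Then $P_n^{-1}-\mathrm{id}=\nabla\psi_0$ for a regular potential $\psi_0$. Put
$$\rho^\circ=\sigma+x,\qquad\psi(w)=\psi_0(\rho^\circ w),\qquad\ell=\psi_0(u^\circ).$$
We have $\nabla\psi_0(u^\circ)=W-u^\circ$ and $\langle W-u^\circ,u^\circ\rangle\to\sigma\rho^\circ$. By convexity, every $(u,\rho)\in\mathcal C_\ell$ satisfies
$$\langle W-u^\circ,u\rangle\le\frac\rho{\rho^\circ}\langle W-u^\circ,u^\circ\rangle=\rho\,(\sigma+o_P(1)).$$
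Since $\rho\le(1+\|\mu\|)\|T(u,\rho)\|$, this rearranges to
$$\langle g,u\rangle\le\langle(u^\circ,\sigma),T(u,\rho)\rangle+o_P(1)\rho\le(1+o_P(1))\|T(u,\rho)\|.$$
Thus $\|p_\ell\|\le1+o_P(1)$.

The point $p^\circ=T(u^\circ,\rho^\circ)$ lies in $T\mathcal C_\ell$, and $\|p^\circ\|\to1$. The projection inequality gives
$$\|p_\ell-p^\circ\|^2\le\|p_\ell\|^2-2\langle g,u^\circ\rangle+\|p^\circ\|^2\le o_P(1).$$
So $\ell$ is critical, and Lemma 4 applies with $I$ a single point. ∎

### Proof of Theorem 2

Fix $0<|\sigma|\le1$ and $c=\sigma^2$. Put
$$W_\sigma=\sigma\mu+g,\qquad\eta=\mathbb E[\mu\mid W_\sigma],\qquad\xi=W_\sigma-\sigma\eta.$$
The observation $W_\sigma$ is equivalent to $Y_{cn}$. By Lemma 2, $\mu-\eta$ is asymptotically orthogonal to both $\eta$ and $\xi$. We also have $g=\xi-\sigma(\mu-\eta)$, $\|g\|^2\to1/\delta$ and $\langle g,\mu\rangle\to0$. It follows that
$$\|\eta\|^2\to q(c),\qquad\|\xi\|^2\to D(c),\qquad\langle\xi,\eta\rangle\to\sigma e(c).\tag{11}$$
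In particular, $qD\ge ce^2$ by Cauchy–Schwarz.

**(a)** Take critical levels, and write $(u_\ell,\rho_\ell)=T^{-1}p_\ell$. The vector
$$T^\top\big((g,0)-p_\ell\big)=(g-u_\ell+\sigma_\ell\mu,\,-\sigma_\ell)$$
is normal to $\mathcal C_\ell$ at $(u_\ell,\rho_\ell)$. If $\Pi_\ell$ denotes projection onto $\mathcal C_\ell$, this says that
$$(u_\ell,\rho_\ell)=\Pi_\ell\big(W_{\sigma_\ell},\langle\mu,u_\ell\rangle\big).\tag{12}$$

The level $\ell$ and the two scalars in (12) depend on $\mu$. We remove this dependence by discretizing. Fix $\varepsilon>0$ and an $\varepsilon$-net of pairs $(\sigma,x)\in[-1,1]\times[-r-1,r+1]$ with $\sigma\ne0$. Projections are 1-Lipschitz. Rounding the scalars to the net therefore changes (12) by at most $C\varepsilon$, with probability tending to one. Here $C$ depends only on $r$ and $\delta$.

For a pair in the net, consider the continuous path $\ell\mapsto\Pi_\ell(W_\sigma,x)$. Its squared norm is nondecreasing and, with probability tending to one, at most $C$. Record the first point at which the squared norm is at least $j\varepsilon^2$, for each integer $0\le j\le C/\varepsilon^2$ for which there is one. By Lemma 3, every point of the path is within $\varepsilon$ of a recorded point.

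The recorded points are functions of $W_\sigma$ alone, and their number is bounded independently of $n$ and $\psi$. Lemma 2 applies to each of them. So, with probability tending to one, some $\sigma$ in the net satisfies
$$|\langle\mu-\eta,u_\ell\rangle|\le C\varepsilon,\qquad\big|\|u_\ell\|^2-(1-\sigma^2)\big|\le C\varepsilon,\qquad|\langle\xi,u_\ell\rangle-1|\le C\varepsilon.\tag{13}$$
The last bound uses $\langle g,u_\ell\rangle=\|p_\ell\|^2\to1$.

Suppose first that (11) holds with equalities and that (13) holds with $\varepsilon=0$. Cauchy–Schwarz gives $c\in\mathcal S$. Decomposing $\eta$ and $u_\ell$ along $\xi$ and its orthogonal complement gives
$$\langle\mu,u_\ell\rangle=\langle\eta,u_\ell\rangle\le\frac{\sigma e}D+\sqrt{\Big(q-\frac{ce^2}D\Big)\Big(1-c-\frac1D\Big)}\le M(c)\sqrt{1-c}.$$

In general, $\sigma$ and the Gram matrix of $(\eta,\xi,u_\ell)$ lie in a compact set with probability tending to one. Moreover $q$ is continuous and $\|u_\ell\|^2\ge\delta-o_P(1)$. By compactness, (11) and (13) imply
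$$\operatorname{mar}(u_\ell)\le M_*+\omega(\varepsilon)+o_P(1),$$
where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Lemma 4 with $I=(-\infty,M_*]$ proves (a).

**(b)** Take $\sigma=\sqrt c$ and
$$P_n(W_\sigma)=A\eta+B\xi=BW_\sigma+(A-\sigma B)\eta.$$
This is a gradient map whose Jacobian is the matrix in (5). It is therefore a 1-Lipschitz gradient of a convex function. By (11) and Lemma 2,
$$\langle g,P_n\rangle\to A\sigma e+BD=1,\qquad\|P_n\|^2\to1-c,\qquad\langle\mu,P_n\rangle\to M(c)\sqrt{1-c}.$$
The last limit is positive unless $M(c)=0$. In that case $e=0$ and $A=0$, and the proof of Lemma 5 still applies because $\rho^\circ=\sigma>0$. Lemma 5 completes the proof. ∎

### Proof of Theorem 3

Stein's lemma gives $\mathbb Ep'(U)=\mathbb E[G_0p(U)]$. The function $p(z)=\delta z$ is admissible with $c=(1-\delta)/(1+\delta^2r^2)$, and its value is positive. Every admissible pair has $\mathbb Ep(U)^2\ge\delta^2$, so $c\le1-\delta$, and $p(0)$ is bounded. The maximum is thus attained, by Arzelà–Ascoli and dominated convergence.

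**Attainment.** Take a maximizer $(c,p)$. Put $\sigma=\sqrt c$ and $P_n(W)_j=p(\sqrt nW_j)/\sqrt n$. The law of large numbers gives the hypotheses of Lemma 5, with $x=\mathbb E[Vp(U)]/\sqrt\delta$. The resulting margin is $M_{\rm iid}$.

**Upper bound, step 1: concentration.** The variance of a convex 1-Lipschitz function of $(\mu,g)$ tends to zero, uniformly over such functions. Indeed, truncate the coordinates at $K/\sqrt d$. Talagrand's inequality [21] bounds the variance for the truncated vector by $CK^2/d$. The expected squared norm of the remainder tends to zero as $K\to\infty$, uniformly in $n$.

For a deterministic level $\ell$, the function $z\mapsto\|\Pi_\ell z\|$ is convex and 1-Lipschitz. Hence, for fixed $(\sigma,\tau,x)$,
$$\Lambda(\sigma,\tau,x)=\tfrac12\|\Pi_\ell(\sigma\mu+\tau g,x)\|^2$$
differs from its mean by $o(1)$ in $L^1$.

Write the projection as $(u,\rho)$. The gradient of $\Lambda$ is $(\langle\mu,u\rangle,\langle g,u\rangle,\rho)$, and it is Lipschitz with constant at most $\|\mu\|^2+\|g\|^2+1$. Taking finite differences shows that these three quantities also concentrate at their means. So does $\|u\|^2=2\Lambda-\rho^2$.

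**Step 2: reduction to one dimension.** Use (12) and the net from the proof of Theorem 2. For each pair in the net, choose the deterministic levels at which $\mathbb E\|\Pi_\ell(W_\sigma,x)\|^2$ is first at least $j\varepsilon^2$, for $j=0,1,\dots$. Include also $\ell=\infty$, where the cone is the half-space $\rho\ge0$.

By Step 1 and Lemma 3, with probability tending to one the critical $u_\ell$ is within $C\varepsilon$ of one of boundedly many vectors $P(W_\sigma)$. Each $P$ is a deterministic 1-Lipschitz gradient of a convex function.

Suppose that $\operatorname{mar}(u_\ell)\ge M'>0$ with probability bounded away from zero along a subsequence. By concentration, for all large $n$ in that subsequence some $(\sigma,P)$ satisfies
$$\mathbb E\langle g,P\rangle=1+O(\varepsilon),\qquad\mathbb E\|P\|^2=1-\sigma^2+O(\varepsilon),\qquad\mathbb E\langle\mu,P\rangle\ge M'\sqrt{1-\sigma^2}-O(\varepsilon).$$
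Define
$$p(z)=\frac1d\sum_{j=1}^d\mathbb E\big[\sqrt n\,P(W_\sigma)_j\ \big|\ \sqrt n\,(W_\sigma)_j=z\big].$$
The coordinates of $W_\sigma$ are independent, so $p$ is nondecreasing and 1-Lipschitz. After rescaling, this averaging preserves the two correlations and, by Jensen's inequality, can only lower the second moment.

Let $n\to\infty$ and then $\varepsilon\to0$, using Arzelà–Ascoli. We obtain $\sigma\in(-1,1)$ and a nondecreasing 1-Lipschitz $p$ such that, with $U=\sigma\sqrt\delta\,V+G_0$,
$$\mathbb Ep'(U)=\delta,\qquad\mathbb Ep(U)^2\le\delta(1-\sigma^2),\qquad\frac{\mathbb E[Vp(U)]}{\sqrt{\mathbb Ep(U)^2}}\ge M'.\tag{14}$$

**Step 3: restoring admissibility.** If $\sigma\le0$, then $\operatorname{Cov}(V,p(U))\le0$. We also have $\operatorname{Var}p(U)\ge\delta^2$ and $\mathbb Ep(U)^2\le\delta$. Hence $M'\le|\mathbb EV|\sqrt{1-\delta}$. This is the value of an admissible pair, namely $c=0$ and $z\mapsto\delta z\pm\sqrt{\delta-\delta^2}$ with the sign of $\mathbb EV$.

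If $\sigma>0$, then for $\tau\in[\sigma,1]$ put $U_\tau=\tau\sqrt\delta\,V+G_0$ and
$$p_\tau(z)=\frac\tau\sigma\,\mathbb E\,p\Big(\frac\sigma\tau z+\sqrt{1-\sigma^2/\tau^2}\;G_1\Big),\qquad G_1\sim\mathcal N(0,1).$$
This function is nondecreasing and 1-Lipschitz, and $\mathbb Ep_\tau'(U_\tau)=\delta$. Its correlation with $V$ is $\tau/\sigma$ times that of $p$, while its $L^2$ norm grows by at most the same factor. Its ratio in (14) is therefore at least $M'$.

The quantity $\mathbb Ep_\tau(U_\tau)^2-\delta(1-\tau^2)$ is continuous in $\tau$. It is nonpositive at $\tau=\sigma$ and at least $\delta^2$ at $\tau=1$. At one of its zeros, $(\tau^2,p_\tau)$ is admissible.

In both cases $M'\le M_{\rm iid}$. Thus $\operatorname{mar}(u_\ell)\le M_{\rm iid}+o_P(1)$, and Lemma 4 transfers this bound to $\hat w$. ∎
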